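\documentclass[12pt,a4paper,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsthm,mathtools}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}[section]
\newtheorem*{contd}{Example 1 (continued)}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ab}{\bar\alpha}

\title[How few is few?]{How few is few? The worst-case coverage of permutation and placebo intervals under unrestricted treatment effect heterogeneity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Intervals designed for a constant treatment effect can be read as prediction intervals for the average effect on the treated when the number of treated units $N_1$ is fixed and the sample size $N$ diverges. We determine how far this reading extends when neither outcomes nor effects are restricted. As the treated share vanishes, the worst-case non-coverage of the level-$\gamma$ permutation interval is $\min\{1,\gamma e^{N_1^2/N}\}+o(1)$, so its guarantee is lost at $N_1\asymp\sqrt N$. Under any design with vanishing treatment probabilities, the interval is uniformly valid if and only if two independent assignments are disjoint with probability tending to one. Placebo intervals, which draw only from the controls, are uniformly valid whenever $N_1/N\to0$, and we find their one-sided worst-case coverage error, including its constant.
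\end{abstract}

\maketitle

\section{Introduction}

With few treated units, researchers usually compare the estimated effect with the estimates obtained by labelling other units as treated. A \emph{permutation} test imposes a constant effect and reassigns treatment among all units. A \emph{placebo} test, in the spirit of Conley and Taber (2011), reassigns it among the controls only. Both were developed for homogeneous effects, and the former is exact in that case. Alvarez, Ferman and W\"uthrich (2026) survey these methods.

Alvarez and Ferman (2025) give such methods a second interpretation. Inverting a test of constant effects can produce a prediction interval for the sample average treatment effect on the treated, however the effects vary and however they depend on untreated outcomes. Their finite-sample result requires an already valid test that depends on the effects only through their average. Their asymptotic results hold $N_1$ fixed. Neither result says what coverage the usual intervals guarantee for a given $N_1$ and $N$. The permutation test violates their condition once $N_1\ge2$, and the placebo test is not exact. This paper finds these guarantees, with no moment, continuity or boundedness assumptions.

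First, we show that the worst-case non-coverage of the permutation interval at nominal level $\gamma$ is
\begin{equation}\label{eq_main}
\min\{1,\gamma e^{N_1^2/N}\}+o(1)\qquad\text{as } N_1/N\to0 .
\end{equation}
The formula holds for one-sided, equal-tailed and absolute-value tests based on the difference in means, and it extends to stratified designs. The worst case is approached by iid data. A nominal 95\% interval is thus uniformly valid when $N_1=o(\sqrt N)$, and it can have coverage near zero when $N_1$ exceeds about $1.73\sqrt N$. Behind \eqref{eq_main} is a criterion that applies to every design with vanishing treatment probabilities: the interval is uniformly valid exactly when two independent assignments are unlikely to share a treated unit.

Next, we show that placebo intervals have no such threshold, although the two methods are asymptotically equivalent when $N_1$ is fixed. We give finite-sample bounds on their non-coverage that depend only on the treated share $\rho=N_1/N$. For the one-sided interval, the worst-case excess over $\gamma$ is asymptotic to
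\[
(1-\gamma)\,\rho\,\min\Big\{N_1,\ \frac{\log(1/\rho)}{\log\log(1/\rho)}\Big\}.
\]
Finally, we give guarantees for placebo draws with replacement, and for placebo intervals built on an arbitrary imputation estimator, which need not be consistent.

The behaviour of permutation tests under heterogeneity has mostly been studied through central limit theorems (Romano, 1990; Chung and Romano, 2013; Wu and Ding, 2021). The same is true of prediction of the average effect on the treated (Sekhon and Shem-Tov, 2021). Sudijono, Dobriban and Tchetgen Tchetgen (2026) study Fisher's test of a zero average effect over all units and give finite-sample examples of over-rejection. Chen, Kiesel and Woody (2026) bound the coverage of Wald intervals for that average when a few units dominate and the treated share does not vanish. Rosenbaum (2001) and Caughey et al.\ (2023) obtain exact inference under heterogeneity for attributable effects and for quantiles of effects.

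On the placebo side, Lee, Tchetgen Tchetgen and Dobriban (2024) construct valid prediction sets for the mean of several unobserved outcomes, using ranks or a partition of the controls into blocks. Averaging block $p$-values over partitions costs a factor of two by the general bound of R\"uschendorf (1982). The $U$-statistic bounds used in subsampling (Politis and Romano, 1994; Romano and Shaikh, 2012) give an additive error of order $\sqrt\rho$ for iid data. To our knowledge, neither \eqref{eq_main}, nor the criterion for general designs, nor the sharp placebo error has appeared before.

\section{Leading example}\label{sec_example}

This section shows in a simple case why the two methods part ways.

\subsection{Setup}
There are $N$ units. A set $S$ of $N_1$ of them is treated, and the other $N_0$ are controls. Let $D_i=\mathbf 1\{i\in S\}$. Unit $i$ has potential outcomes $Y_i(0)$ and $Y_i(1)$, effect $\alpha_i=Y_i(1)-Y_i(0)$, and observed outcome $Y_i=Y_i(D_i)$. The target is
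\[
\ab=\frac1{N_1}\sum_{i\in S}\alpha_i .
\]
We abbreviate $y_i=Y_i(0)$. For any vector $v$ and set $T$ we write $v(T)=\sum_{i\in T}v_i$.

To test that all treated units have effect $c$, form $Z_i=Y_i-cD_i$. Let $T$ be a uniformly drawn set of $N_1$ units, and let $\PP_T$ denote probability over $T$ with the data held fixed. The one-sided permutation and placebo $p$-values for the difference in means are
\[
p^+(c)=\PP_T[Z(T)\ge Z(S)],\qquad q^+(c)=\PP_T[Z(T)\ge Z(S)\mid T\cap S=\emptyset].
\]
Each interval collects the values of $c$ that are not rejected. It misses $\ab$ exactly when the test rejects $c=\ab$.

\subsection{The role of overlapping assignments}
At $c=\ab$ we have
\begin{equation}\label{eq_overlap}
Z(T)=y(T)+\sum_{i\in T\cap S}(\alpha_i-\ab).
\end{equation}
The last sum vanishes if $T$ contains $S$ or is disjoint from it. Heterogeneity therefore leaves the observed statistic and all placebo statistics unchanged. It affects only the reassignments that partly overlap the treated group. The probability of no overlap is
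\[
\pi=\binom{N_0}{N_1}\Big/\binom{N}{N_1}\le e^{-N_1^2/N}.
\]

\begin{example}
Suppose that a grant is given to $N_1$ firms and that it helps only firm $1\in S$, whose effect is $N_1L$. Then $\ab=L$. By \eqref{eq_overlap}, a reassignment that overlaps $S$ but omits firm 1 loses at least $L$. One that contains firm 1 and differs from $S$ gains at least $L$. For all large $L$,
\[
p^+(\ab)=\frac{N_1}{N}+\pi\,q^+(\ab).
\]
With $N_1=500$ and $N=50{,}000$, this is below $0.017$ whatever the untreated outcomes are. The coverage of the equal-tailed 95\% permutation interval thus tends to zero as $L$ grows. The effects here are nonrandom, so inference on realized effects fails as well.
\end{example}

The example suggests that heterogeneity can multiply the $p$-value by $\pi$. It cannot do worse, because $p^+\ge\pi q^+$. To obtain \eqref{eq_main}, we also need the placebo $p$-value to be nearly valid for every population. This is not obvious when $\pi$ is small, since the placebo test then discards almost the whole permutation distribution.

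\section{General results}

\subsection{Setting}
We now allow any design with a fixed number of treated units.

\begin{assumption}\label{ass}
The set $S$ is independent of $(y_1,\dots,y_N)$ and has a known distribution $\mu$ on the subsets of size $N_1$.
\end{assumption}

Treated outcomes are unrestricted, and may depend on $S$ and on all untreated outcomes. The assumption covers experiments on a fixed population. It also covers the model-based setting of Alvarez and Ferman (2025), in which $S$ is fixed and the $y_i$ are iid, or more generally exchangeable. Relabelling the units at random turns that setting into \emph{complete randomization}, where $\mu$ is uniform.

From now on, $T$ is an independent draw from $\mu$. Define
\[
\rho=\max_i\PP_T[i\in T],\qquad \pi(S)=\PP_T[T\cap S=\emptyset],\qquad \omega=1-\EE[\pi(S)].
\]
Thus $\omega$ is the probability that two independent assignments overlap. Besides $p^+$, we consider
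\[
p^-=\PP_T[Z(T)\le Z(S)],\qquad p^{\rm eq}=2\min\{p^+,p^-\},
\]
\[
p^{\rm abs}=\PP_T\big[\,|Z(T)-N_1\bar Z|\ge|Z(S)-N_1\bar Z|\,\big],
\]
where $\bar Z$ is the mean over all units. The last is the $p$-value for the absolute difference in means. For $v\in\{+,-,{\rm eq},{\rm abs}\}$, the placebo $p$-value $q^v$ is defined like $p^v$, with $\PP_T$ conditioned on $T\cap S=\emptyset$. For $\gamma\in(0,1)$, the worst-case non-coverage probabilities are
\[
W^v_{\rm perm}=\sup\PP[p^v(\ab)\le\gamma],\qquad W^v_{\rm plac}=\sup\PP[q^v(\ab)\le\gamma].
\]
The suprema run over all distributions that satisfy Assumption \ref{ass} for the given $\mu$.

\subsection{Permutation intervals}\label{sec_perm}
Our first result characterizes the designs under which the exact test of a sharp null inverts to a uniformly valid prediction interval.

\begin{theorem}\label{thm_design}
For every design $\mu$, every $\gamma\in(0,1)$ and each of the four tests,
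\[
\EE\Big[\min\Big\{1,\frac{\gamma}{\pi(S)}\Big\}\Big]-\frac{7\rho^{1/3}}{\gamma}\ \le\ W^v_{\rm perm}\ \le\ \gamma+3\sqrt\omega ,
\]
with $\gamma/0=\infty$. The lower bound remains true if the pairs $(Y_i(0),Y_i(1))$ must be iid and independent of $S$. It also remains true if they must be nonrandom. Along any sequence of designs with $\rho\to0$,
\[
\limsup W^v_{\rm perm}\le\gamma\quad\Longleftrightarrow\quad\omega\to0 .
\]
\end{theorem}
\begin{proof}
See Appendix \ref{app_design}.
\end{proof}

For the most common designs, the lower bound is the true value. Call a design \emph{stratified} if, independently across strata $h$, a uniformly drawn set of $k_h$ of the $n_h$ units in the stratum is treated. Then $\pi(S)=\pi$ is constant. Complete randomization is the case of one stratum.

\begin{theorem}\label{thm_exact}
For every stratified design with $\rho\le1/2$, every $\gamma\in(0,1)$ and each of the four tests,
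\[
-\frac{7\rho^{1/3}}{\gamma}\ \le\ W^v_{\rm perm}-\min\Big\{1,\frac\gamma\pi\Big\}\ \le\ 4\rho^{2/3}.
\]
Consequently, for fixed $\gamma$ and $\rho\to0$,
\[
W^v_{\rm perm}=\min\{1,\gamma e^{\lambda}\}+o(1),\qquad \lambda=\sum_h\frac{k_h^2}{n_h}.
\]
\end{theorem}
\begin{proof}
See Appendix \ref{app_exact}.
\end{proof}

Under complete randomization $\lambda=N_1^2/N$, which gives \eqref{eq_main}. In the limit, a nominal 95\% interval guarantees coverage of 86\% at $N_1=\sqrt N$, and guarantees nothing at $N_1=\sqrt{N\log20}$. Alvarez and Ferman (2025, Section 2.5.3) offer the inverted permutation test as an example of a prediction set. Theorem \ref{thm_exact} confirms this in their fixed-$N_1$ limit and shows where it stops being true.

\begin{remark}
The design matters, and not only the treated share. With $N_1$ matched sets, each holding one treated unit and $J$ controls, $\lambda=N_1/(J+1)$. As $J$ grows, uniform validity therefore requires $N_1/J\to0$. If the units are periods and $\mu$ consists of the cyclic shifts of a block of length $N_1$, as in Chernozhukov, W\"uthrich and Zhu (2021), then $\omega\le2N_1/N$, and a vanishing share suffices.
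\end{remark}

The failure does not require a distribution that changes with the sample size. For the one-sided test, a single distribution is asymptotically least favourable for every $\lambda$.

\begin{proposition}\label{prop_fixed}
Consider complete randomization. Let the $y_i$ be iid draws from a fixed continuous law with finite variance. Let the $\alpha_i$ be iid and independent of the $y_i$ and $S$, with $\PP[\alpha_i>t]=t^{-1/2}$ for $t\ge1$. If $N_1\to\infty$, $N_1/N\to0$ and $N_1^2/N\to\lambda\in[0,\infty]$, then $\PP[p^+(\ab)\le\gamma]\to\min\{1,\gamma e^\lambda\}$.
\end{proposition}
\begin{proof}
See Appendix \ref{app_fixed}.
\end{proof}

All our least favourable distributions have large effects concentrated on a few units. The results describe what can be promised without restricting heterogeneity. They do not say that moderate heterogeneity causes severe undercoverage.

\subsection{Placebo intervals}\label{sec_plac}
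For the rest of the paper, we consider complete randomization with $N_1\le N_0$. We write $r=N_1/N_0$, and note that $\rho=N_1/N$.

\begin{theorem}\label{thm_placebo}
\begin{enumerate}
\item[(a)] For $v\in\{+,-,{\rm abs}\}$, $\gamma\in(0,1)$ and every $m>0$,
\[
W^v_{\rm plac}-\gamma\le\min\Big\{(1-\gamma)\frac{N_1^2}{N},\ \ 1.2\,r^{2/3},\ \ (1-\gamma)t+\Big(\frac{e\kappa}{m}\Big)^m+r^2\kappa\Big\},
\]
where $t=(m+1)r(1+r)$ and $\kappa=(\gamma+t)/(1-\gamma)$. For the equal-tailed interval, the bound applies to each tail at level $\gamma/2$.
\item[(b)] Let $\ell=\log(1/\rho)/\log\log(1/\rho)$. If $\gamma$ is fixed, $N_1\to\infty$ and $\rho\to0$, then
\[
W^+_{\rm plac}=\gamma+(1+o(1))\,(1-\gamma)\,\rho\,\min\{N_1,\ell\}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{app_placebo}.
\end{proof}

\begin{contd}
With 500 treated firms among 50,000, the equal-tailed 95\% placebo interval covers $\ab$ with probability at least $0.87$ for every population (take $m=2$). The absolute-value version covers with probability at least $0.91$ (take $m=2.5$). The equal-tailed permutation interval guarantees no coverage at all.
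\end{contd}

A researcher who also wants a test that is exactly valid under the sharp null can report the union of the two intervals.

Conley and Taber (2011) and Ferman and Pinto (2019) draw the placebo units \emph{with} replacement. Repeated draws become likely at $N_1\asymp\sqrt N$, which is also the scale at which the general validity result for the $m$-out-of-$n$ bootstrap stops (Bickel, G\"otze and van Zwet, 1997). Unlike overlap with the treated group, these repetitions turn out to be harmless. Let $q^*(c)$ be the probability, given the data, that the sum of $N_1$ draws with replacement from the control outcomes is at least $Z(S)$.

\begin{proposition}\label{prop_boot}
There is a universal constant $C$ such that, if Assumption \ref{ass} holds and the $y_i$ are iid with any distribution, then $\PP[q^*(\ab)\le\gamma]\le\gamma+Cr^{1/3}$. The same bound holds for the lower tail.
\end{proposition}
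\begin{proof}
See Appendix \ref{app_boot}.
\end{proof}

\subsection{Estimated proxies}\label{sec_proxy}
Suppose that $Y_i(0)$ is imputed from covariates $X_i$, which may include pre-treatment outcomes, and that $S$ is independent of $(X_i,y_i)_{i\le N}$. If the proxies use neither $S$ nor the post-treatment outcomes of the $N$ units, Theorems \ref{thm_design}--\ref{thm_placebo} apply to the residuals. Difference-in-differences is an example.

Estimators such as synthetic control do use the outcomes of the controls. For disjoint sets $A$ and $B$ of size $N_1$, let $\hat M(A,B)$ be any predictor of $y(A)/N_1$ that uses only the covariates and the outcomes of units outside $A\cup B$. Define
\[
q^{\rm refit}(c)=\PP_T\Big[\,\Big|\frac{Y(T)}{N_1}-\hat M(T,S)\Big|\ge\Big|\frac{Y(S)}{N_1}-\hat M(S,T)-c\Big|\ \Big|\ T\cap S=\emptyset\Big].
\]
Each comparison removes both groups from the donor pool. For $N_1=1$ this is the jackknife+ construction of Barber et al.\ (2021). The factor of two below, and the pairwise comparison that produces it, come from their work.

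\begin{proposition}\label{prop_refit}
For every such predictor, $\PP[q^{\rm refit}(\ab)\le\gamma]\le2\gamma(1-\rho)+\rho$.
\end{proposition}
\begin{proof}
See Appendix \ref{app_refit}.
\end{proof}

\appendix

\section{Two lemmas}

In the appendices we write $k=N_1$, $n=N_0$ and $(x)_j=x(x-1)\cdots(x-j+1)$. All $p$-values are evaluated at $c=\ab$.

For a function $F$ of the assignment, let $KF(S)=\EE_T[F(T)\mid T\cap S=\emptyset]$. Under complete randomization with $k\le n$, $K$ is the normalized adjacency operator of the Kneser graph, whose spectrum is known (Lov\'asz, 1979). It has orthogonal eigenspaces $V_0,\dots,V_k$ with eigenvalues $(-1)^j(k)_j/(n)_j$, of modulus at most $r^j$. The space $V_0$ consists of the constants. The space $V_1$ consists of the functions $S\mapsto w(S)$ with $\sum_{i=1}^Nw_i=0$.

For a stratified design, $K$ is the tensor product of the operators of the strata. On functions of mean zero, its norm is then at most $r:=\rho/(1-\rho)$. This agrees with the earlier definition of $r$ when there is one stratum.

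\begin{lemma}\label{lem_kneser}
Let $f$ be any nonrandom real function of the assignment, let $q(S)=\PP_T[f(T)\ge f(S)\mid T\cap S=\emptyset]$, and let $u\in(0,1)$.
\begin{enumerate}
\item[(i)] Under a stratified design with $\rho\le1/2$, $\PP[q(S)\le u]\le u+1.2\,r^{2/3}$.
\item[(ii)] Under complete randomization with $k\le n$, for every $m>0$,
\[
\PP[q(S)\le u]\le u+(1-u)t+(e\kappa/m)^m+r^2\kappa,
\]
where $t=(m+1)r(1+r)$ and $\kappa=(u+t)/(1-u)$.
\end{enumerate}
\end{lemma}

\begin{proof}
List the assignments in decreasing order of $f$. Given $a\in(0,1)$, let $F$ equal one on an initial segment of the list, a number in $[0,1)$ on the next assignment, and zero afterwards, in such a way that $\EE F=a$. If $F(S)<1$, every $T$ with $F(T)>0$ has $f(T)\ge f(S)$, so $q(S)\ge KF(S)$. Hence
\begin{equation}\label{eq_reduce}
\PP[q(S)\le u]\le a+\PP[KF(S)\le u].
\end{equation}
Note also that $\operatorname{Var}F\le a(1-a)$.

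(i) Take $a=u+\delta$ with $\delta=(r^2/2)^{1/3}$. If $a\ge1$ there is nothing to prove. Otherwise, $KF$ has mean $a$ and variance at most $r^2/4$. By Chebyshev's inequality, \eqref{eq_reduce} is at most $u+\delta+r^2/(4\delta^2)=u+1.5\delta\le u+1.2\,r^{2/3}$.

(ii) Take $a=(u+t)/(1+t)$. Then $a-u\le(1-u)t$, $a/(1-a)=\kappa$ and $a-t(1-a)=u$. Let $w(S)$ be the projection of $F$ on $V_1$. Then
\[
KF(S)=a-r\,w(S)+G(S),\qquad \EE G^2\le r^4a(1-a).
\]
The indicators $\mathbf 1\{i\in S\}$ span $V_0\oplus V_1$, so
\[
\EE[F\mid i\in S]-a=\EE[w(S)\mid i\in S]=\frac{n}{N-1}\,w_i .
\]
Since $F\le1$, this gives $w_i\le b:=(1-a)(1+r)$. Moreover,
\[
\frac{n}{N-1}\cdot\frac kN\sum_iw_i^2=\operatorname{Var}w(S)\le a(1-a),
\]
so $(k/N)\sum_iw_i^2\le a(1-a)(1+r)\le\kappa b^2$.

Exponential moments of a sum drawn without replacement are bounded by those of a sum drawn with replacement (Hoeffding, 1963, Theorem 4). The usual Bennett bound therefore gives $\EE e^{\theta w(S)/b}\le\exp\{\kappa(e^\theta-1-\theta)\}$ for $\theta>0$. Taking $\theta=\log(1+m/\kappa)$ yields
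\[
\PP[w(S)\ge mb]\le(e\kappa/m)^m .
\]
By Chebyshev's inequality, $\PP[G\le-rb]\le r^2\kappa$. Outside these two events, $KF>a-(m+1)rb=a-t(1-a)=u$. The claim follows from \eqref{eq_reduce}.
\end{proof}

\begin{lemma}\label{lem_iid}
Consider any design. Let $x_1,\dots,x_N$ be iid, continuous and independent of $S$. Let $R=\Psi(x(S))$, where $\Psi$ is the survival function of a sum of $k$ such variables, and let
\[
H=\PP_T[T\cap S=\emptyset,\ x(T)\ge x(S)].
\]
Then $R$ is uniform on $(0,1)$ and independent of $S$, and $\EE(H-\pi(S)R)^2\le\rho/4$.
\end{lemma}

\begin{proof}
The first claim is the probability integral transform. For the second, condition on $S$ and $(x_i)_{i\in S}$. For $T$ disjoint from $S$, the indicator $I_T=\mathbf 1\{x(T)\ge x(S)\}$ has mean $R$ and is a symmetric function of $k$ iid variables. By Hoeffding (1948, Theorem 5.1),
\[
\operatorname{Cov}(I_T,I_{T'})\le\frac{|T\cap T'|}{k}\operatorname{Var}I_T\le\frac{|T\cap T'|}{4k}.
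\]
So $H$ has conditional mean $\pi(S)R$. Its conditional variance is at most $\sum_i\PP_T[i\in T]^2/(4k)\le\rho/4$, because the treatment probabilities sum to $k$.
\end{proof}

\section{Proofs of results in Section \ref{sec_perm}}

\subsection{Proof of Theorem \ref{thm_design}}\label{app_design}

\emph{Upper bound.} Let $p_0^v$ be the $p$-value computed with $y$ in place of $Z$. Given $y$, it satisfies $\PP[p^v_0\le u]\le u$ for all $u\ge0$. By \eqref{eq_overlap}, $Z(S)=y(S)$, $\bar Z=\bar y$, and $Z(T)=y(T)$ for every $T$ disjoint from $S$. Hence $p^v\ge p_0^v-2(1-\pi(S))$, where the factor two is needed only for the equal-tailed test. By Markov's inequality, $\PP[p^v\le\gamma]\le\gamma+\delta+2\omega/\delta$ for every $\delta>0$. The infimum over $\delta$ is at most $\gamma+3\sqrt\omega$.

\emph{Lower bound.} Put $\delta=\rho^{1/3}$, and assume $4\delta<\gamma$, since the bound is trivial otherwise. Let $x_i=s_ie^{\Lambda v_i}$, where the $s_i$ are fair signs and the $v_i$ are uniform on $(0,1)$, all independent of each other and of $S$. Let $i^*$ be the treated unit with the largest $|x_i|$. Choose $\Lambda$ so large that, with probability at least $1-\delta/4$,
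\[
|x_{i^*}|>2k|x_i|\quad\text{for all } i\in S\setminus\{i^*\}.
\]
By Lemma \ref{lem_iid}, $|H-\pi(S)R|\le\delta$ with probability at least $1-\delta/4$. We work on the intersection of these two events. There are almost surely no ties, so
\[
H^-:=\PP_T[T\cap S=\emptyset,\ x(T)\le x(S)]=\pi(S)-H\le\pi(S)(1-R)+\delta .
\]
For each test, we construct potential outcomes such that, for large values of their parameters,
\begin{equation}\label{eq_goal}
p^v\le\pi(S)U+4\delta,
\end{equation}
where $U$ is uniform and independent of $S$.

\emph{One-sided tests.} Take $y_i=x_i$ and $\alpha_i=L|x_i|$. For each treated $i\ne i^*$, $|x_i|$ is strictly below the treated mean of the $|x_j|$. So $\alpha_i-\ab\to-\infty$ as $L\to\infty$. By \eqref{eq_overlap}, for large $L$, every $T$ that meets $S$ and omits $i^*$ has $Z(T)<Z(S)$. The assignments that contain $i^*$ have probability at most $\rho$. Thus $p^+\le H+\rho$, and \eqref{eq_goal} holds with $U=R$. Changing the sign of all outcomes handles $p^-$.

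\emph{Equal-tailed test.} Take $y_i=x_i$ and $\alpha_i=Lx_i$. If $x_{i^*}>0$, then $x(S)>0$, so $R\le1/2$ by symmetry. Also, every other treated $x_i$ is strictly below $x(S)/k$. As before, $p^+\le H+\rho$ for large $L$. If $x_{i^*}<0$, then $R\ge1/2$ and $p^-\le H^-+\rho$ for large $L$. So \eqref{eq_goal} holds with $U=2\min\{R,1-R\}$.

\emph{Absolute-value test.} Take $\alpha_i=-L|x_i|$ and $y_i=x_i+MB_i$. Here the $B_i$ are iid Bernoulli variables with mean $\rho^{-1/2}/N$, independent of everything else. Call $i$ an outlier if $B_i=1$. By Chebyshev's inequality, the number of outliers lies in $[1,2\rho^{-1/2}]$ with probability at least $1-\sqrt\rho$. Since $k/N\le\rho$, no outlier is treated with probability at least $1-\sqrt\rho$. We add these two events to our intersection.

Then $T$ contains an outlier with $\PP_T$-probability at most $2\sqrt\rho$. For fixed $L$ and large $M$, the centre $k\bar Z$ exceeds $Z(S)$, and it exceeds $Z(T)$ for every $T$ without outliers. Such a $T$ counts towards $p^{\rm abs}$ if and only if $Z(T)\le Z(S)$. For large $L$, this fails whenever $T$ meets $S$ and omits $i^*$. Letting first $M$ and then $L$ grow gives $p^{\rm abs}\le H^-+\rho+2\sqrt\rho$. So \eqref{eq_goal} holds with $U=1-R$.

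In each case the excluded events have probability at most $\delta/2+2\sqrt\rho\le3\delta$. Fatou's lemma gives
\[
W^v_{\rm perm}\ge\PP[\pi(S)U\le\gamma-4\delta]-3\delta\ge\Big(1-\frac{4\delta}\gamma\Big)\EE\Big[\min\Big\{1,\frac\gamma{\pi(S)}\Big\}\Big]-3\delta ,
\]
which implies the lower bound. In every construction, the pairs of potential outcomes are iid and independent of $S$. Conditioning on them gives the claim for nonrandom outcomes.

\emph{The equivalence.} Sufficiency follows from the upper bound. Necessity follows from the lower bound and the inequality $\min\{1,\gamma/\pi\}\ge\gamma+\gamma(1-\gamma)(1-\pi)$ for $\pi\in[0,1]$. \qed

\subsection{Proof of Theorem \ref{thm_exact}}\label{app_exact}
The lower bound is that of Theorem \ref{thm_design}. For the upper bound, we may assume $\gamma<\pi$. Discarding the assignments that meet $S$ shows that $p^v\ge\pi q^v$. Condition on $y$. By \eqref{eq_overlap}, $q^+$, $q^-$ and $q^{\rm abs}$ have the form in Lemma \ref{lem_kneser}, with $f(T)$ equal to $y(T)$, $-y(T)$ and $|y(T)-k\bar y|$. Apply part (i) with $u=\gamma/\pi$, or to each tail with $u=\gamma/(2\pi)$. Since $r\le2\rho$,
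\[
W^v_{\rm perm}\le\gamma/\pi+2.4\,r^{2/3}\le\gamma/\pi+4\rho^{2/3}.
\]
Finally, $\pi=\prod_h\prod_{i<k_h}\{1-k_h/(n_h-i)\}$. For $\rho<1/2$, this gives $e^{-\lambda/(1-2\rho)}\le\pi\le e^{-\lambda}$. Only values $\lambda\le\log(1/\gamma)$ affect the minimum, so $\min\{1,\gamma/\pi\}-\min\{1,\gamma e^\lambda\}\to0$ uniformly in $\lambda$. \qed

\subsection{Proof of Proposition \ref{prop_fixed}}\label{app_fixed}
Consider the data and $T$ jointly, and let $j=|T\cap S|$. Then
\[
Z(T)-Z(S)=y(T)-y(S)+\alpha(T\cap S)-j\ab .
\]
We have $y(T)-y(S)=O_P(\sqrt k)$, and $j/k\to0$ in probability because $\EE j/k=\rho$. For $j\ge1$,
\[
\PP[\alpha(T\cap S)>Cj^2\mid j]\le j\,\EE\big[\min\{1,\alpha_1/(Cj^2)\}\mid j\big]\le2/\sqrt C .
\]
Also, $\PP[\ab<\epsilon k]\le\PP[\max_{i\in S}\alpha_i<\epsilon k^2]\le e^{-1/\sqrt\epsilon}$. On $\{j\ge1\}$, the term $j\ab$ therefore dominates the others, and $\PP[j\ge1,\ Z(T)\ge Z(S)]\to0$.

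It follows that $p^+=H+o_P(1)$, where $H$ is as in Lemma \ref{lem_iid} with $x=y$. By that lemma, $p^+=\pi R+o_P(1)$. Since $\pi\to e^{-\lambda}$, the result follows. \qed

\section{Proofs of results in Sections \ref{sec_plac} and \ref{sec_proxy}}

\subsection{Proof of Theorem \ref{thm_placebo}}\label{app_placebo}

\emph{Part (a).} The second and third bounds follow from Lemma \ref{lem_kneser}, applied as in Appendix \ref{app_exact}. For the first, $p_0^v\le\pi q^v+1-\pi$. So $q^v\le\gamma$ implies $p_0^v\le\gamma+(1-\gamma)(1-\pi)$. It remains to note that $1-\pi\le\EE|T\cap S|=k^2/N$.

\emph{Part (b), upper bound.} Take $m=(1+\eta)\ell$ for a fixed $\eta>0$. Then $\kappa$ is bounded, $(e\kappa/m)^m=\rho^{1+\eta+o(1)}$ and $t=(1+\eta+o(1))\rho\ell$. Combine the first and third bounds of part (a), and let $\eta\downarrow0$.

\emph{Part (b), lower bound.} Fix $\eta\in(0,1-\gamma)$, and let $m=\min\{k-1,\lfloor(1-\eta)\ell\rfloor\}$. Then $m\to\infty$ and $m\rho\to0$. We build a population containing sets of $m$ high outcomes and one offsetting outcome whose sum lies just at the critical value. When such a set is treated, the controls lose those $m$ high outcomes and the test rejects.

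\emph{Step 1: the population.} Let
\[
\phi_M(j)=\binom{M-j}{k}\Big/\binom Mk=\prod_{i<k}\Big(1-\frac j{M-i}\Big)
\]
be the probability that a random $k$-subset of $M$ units avoids $j$ given units. Then
\begin{equation}\label{eq_incr}
\phi_M(j)-\phi_M(j+1)=\phi_M(j)\frac k{M-j}\le\frac kM .
\end{equation}
Put $d=\lfloor\rho^{\eta/2-1}\rfloor$, so that $d\rho\to0$ and $\phi_N(d)\to1$. Let $s$ be the largest integer with
\[
g:=\phi_N(d)-\phi_N(d+s)\le\gamma-\eta m\rho .
\]
By \eqref{eq_incr}, $g>\gamma-\eta m\rho-\rho$, so $\phi_N(d+s)\to1-\gamma$. Since $1-j\rho\le\phi_N(j)\le e^{-j\rho}$, the product $s\rho$ is bounded away from zero and infinity. In particular $d+s=O(N/k)=o(N)$.

The population has $s$ units with $y_i=1$, $d$ units with negative outcomes, and zeros elsewhere. The probability that $S$ consists of $m$ ones, one specified negative unit and zeros is
\begin{equation}\label{eq_beta}
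\beta=\binom sm\binom{N-s-d}{k-m-1}\Big/\binom Nk=\binom sm\frac{(k)_{m+1}}{(N)_{m+1}}\,\chi ,
\end{equation}
where $\phi_N(d+s)\le\chi\le1$. Clearly $\beta\le\rho$. Using $\binom sm\ge(s/m)^m$ and $(k)_{m+1}\ge(k/e)^{m+1}$, we obtain
\[
\beta\ge\rho\,e^{-m\log m-O(m)}\ge\rho^{2-\eta+o(1)} .
\]
Thus $d\beta/(m\rho)\to\infty$, and $d_1:=\lfloor(1-\gamma)m\rho/\beta\rfloor$ eventually lies between $1$ and $d$. Give $d_1$ of the negative units the value $1/2-m$, and call them active. Give the other negative units the value $-k$.

Every set with sum at least $1/2$ belongs to one of three families:
\begin{itemize}
\item $\mathcal A$: sets with at least one 1 and no negative unit, whose sum is at least 1;
\item $\mathcal B$: sets made of $m$ ones, one active unit and zeros, whose sum is $1/2$;
\item $\mathcal C$: sets with at least $m+1$ ones and an active unit.
\end{itemize}
We have $\PP[S\in\mathcal A]=g$ and $\PP[S\in\mathcal B]=d_1\beta$.

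\emph{Step 2: placebo probabilities.} Write $\PP_S$ for the law of $T$ given $T\cap S=\emptyset$. The product formula gives $\phi_n(j)=\phi_N(j)+O(\rho)$ uniformly in $j\le d+s$, because the logarithms differ by $O(jk^2/N^2)$. For $S\in\mathcal A$,
\[
\PP_S[\mathcal A]\le\phi_n(d)-\phi_n(d+s)=g+O(\rho).
\]
For $S\in\mathcal B$, \eqref{eq_incr} gives
\[
\PP_S[\mathcal A]=\phi_n(d-1)-\phi_n(d-1+s-m)=g-(1-\gamma+o(1))m\rho .
\]
For every $S$, a union bound and \eqref{eq_beta} give
\[
\PP_S[\mathcal C]\le d_1\binom s{m+1}\frac{(k)_{m+2}}{(n)_{m+2}}\le\frac{d_1\beta}{\chi}\cdot\frac{sr}{m+1}\cdot\frac{(N)_{m+1}}{(n)_{m+1}}=O(\rho).
\]
Finally, let $S\in\mathcal B$, $k'=k-m-1$ and $z=N-s-d$. The controls contain $s-m$ ones and $z-k'$ zeros, so $\PP_S[\mathcal B]\le d_1\binom sm\binom{z-k'}{k'}/\binom nk$. Hence
\[
\frac{\PP_S[\mathcal B]}{d_1\beta}\le\frac{\binom{z-k'}{k'}/\binom z{k'}}{\pi}\le\frac{\prod_{i<k'}\{1-k'/(N-i)\}}{\prod_{i<k}\{1-k/(N-i)\}}\le\exp\Big\{\frac{2(m+1)k}{N-2k}\Big\}\to1 .
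\]
Thus $\PP_S[\mathcal B]\le(1-\gamma+o(1))m\rho$.

\emph{Step 3: conclusion.} For $S\in\mathcal A$ we have $q^+\le\PP_S[\mathcal A]+\PP_S[\mathcal C]$. For $S\in\mathcal B$ we have $q^+\le\PP_S[\mathcal A]+\PP_S[\mathcal B]+\PP_S[\mathcal C]$. In both cases, uniformly in $S$,
\[
q^+\le g+o(m\rho)\le\gamma-\eta m\rho+o(m\rho),
\]
which is eventually below $\gamma$. Therefore
\[
W^+_{\rm plac}\ge g+d_1\beta\ge\gamma+(1-\gamma-\eta)m\rho-2\rho .
\]
Since $m\ge(1-\eta-o(1))\min\{k,\ell\}$, letting $\eta\downarrow0$ completes the proof. \qed

\subsection{Proof of Proposition \ref{prop_boot}}\label{app_boot}
Let $x_1,\dots,x_k$ be iid copies of $y_i$, and put $\Sigma=\sum_ix_i$ and $\Psi(t)=\PP[\Sigma\ge t]$. Let $V(t)$ be the probability, given the controls, that the resampled sum is at least $t$. The resampled indices partition $\{1,\dots,k\}$ into groups of equal indices.

\emph{Variance.} Given a partition with $j\le k$ groups, the resampling probability is a $U$-statistic of degree $j$ with a kernel in $[0,1]$. Its variance is at most $j/(4n)\le r/4$ (Hoeffding, 1948). Since $V(t)$ is an average of these statistics, $\operatorname{Var}V(t)\le r/4$.

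\emph{Bias.} Draw the partition independently of the $x_i$. Form $\Sigma^*$ from $\Sigma$ by replacing each $x_i$ with the first variable in its group. Then $\EE V(t)=\PP[\Sigma^*\ge t]$. Let $\Delta$ be the difference of two independent copies of $x_1$, and put
\[
A(\tau)=k\,\EE\min\{1,\Delta^2/\tau^2\}.
\]
A group $G$ contributes to $\Sigma^*-\Sigma$ a sum of $|G|-1$ terms, each distributed as the symmetric variable $\Delta$. Different groups are independent. Truncate each term at $\tau$. A union bound and Chebyshev's inequality give
\[
\PP[|\Sigma^*-\Sigma|>\tau]\le\EE\Big[\sum_G(|G|-1)^2\Big]\frac{A(\tau)}k\le rA(\tau),
\]
because $\EE\sum_G|G|(|G|-1)=k(k-1)/n$.

Esseen's concentration inequality (Petrov, 1975, Chapter III) states that
\[
\sup_t\PP[t\le\Sigma\le t+\tau]\le C_0A(\tau)^{-1/2}
\]
for a universal constant $C_0$. Hence $|\EE V(t)-\Psi(t)|\le C_0A(\tau)^{-1/2}+rA(\tau)$.

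The function $A$ is continuous, and decreases from $k\PP[\Delta\ne0]$ to zero. If $k\PP[\Delta\ne0]>r^{-2/3}$, choose $\tau$ with $A(\tau)=r^{-2/3}$. Otherwise, $\PP[\Sigma^*\ne\Sigma]\le rk\PP[\Delta\ne0]\le r^{1/3}$. In both cases,
\[
\sup_t|\EE V(t)-\Psi(t)|\le(C_0+1)r^{1/3}.
\]

\emph{Conclusion.} We have $q^*=V(y(S))$, and $y(S)$ is independent of the control outcomes. By Chebyshev's inequality,
\[
\PP[q^*\le\gamma]\le\PP\big[\Psi(y(S))\le\gamma+(C_0+2)r^{1/3}\big]+\frac{r^{1/3}}4\le\gamma+(C_0+3)r^{1/3}.
\]
Changing signs gives the lower tail. \qed

\subsection{Proof of Proposition \ref{prop_refit}}\label{app_refit}
Condition on $(X_i,y_i)_{i\le N}$, and let $E(A,B)=|y(A)/k-\hat M(A,B)|$. At $c=\ab$,
\[
q^{\rm refit}=\PP_T[E(T,S)\ge E(S,T)\mid T\cap S=\emptyset].
\]
Let $\mathcal R$ be the family of sets $S$ for which this is at most $\gamma$. Let $\beta$ be its probability, which we may assume is positive.

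Draw $(S,T)$ uniformly from the ordered pairs of disjoint sets. The pair is exchangeable, and at least one of $E(T,S)\ge E(S,T)$ and the reverse inequality holds. Therefore
\[
\PP[S\in\mathcal R,\ T\in\mathcal R]\le2\,\PP[S\in\mathcal R,\ E(T,S)\ge E(S,T)]\le2\gamma\beta .
\]
The left side equals $\EE[\mathbf 1_{\mathcal R}\,K\mathbf 1_{\mathcal R}]$. All eigenvalues of $K$ are at least $-r$, so, as in Hoffman's ratio bound, it is at least $\beta^2-r\beta(1-\beta)$. Hence $\beta\le(2\gamma+r)/(1+r)=2\gamma(1-\rho)+\rho$. \qed

\end{document}
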